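# Private Optimization of Approximated Quasi-Concave Functions: Lower Bounds on the Sample Size and the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a quasi-concave function on $\mathbb R^d$ is uniformly approximated within $\alpha$ by random subsamples of size $m$. Nissim, Tsfadia and Yan showed that it can be privately maximized with error $2\alpha d$ from $n=\tilde O(m\sqrt d\,\log^*X)$ samples, where $X$ is the domain size. We prove lower bounds in the setting of their theorem, where approximation is a promise about the input dataset. We state them here for constant $\varepsilon\le1$, for $\delta\le c/(n\sqrt d)$, and for subsamples that fail with inverse-polynomial probability.

On domains of size $2^{\mathrm{poly}(d)}$, error $O(\alpha d)$ requires $\tilde\Omega(m\sqrt d)$ samples. For $3d\le K\le cd^{3/2}$, we determine the sample complexity of error $K\alpha$ to be $\tilde\Theta(md^{3/2}/K)$. For $1\le K\le d-1$ we prove the lower bound $\tilde\Omega(md/K)$, so at the sample size of Nissim et al. the error is $\tilde\Omega(\alpha\sqrt d)$.

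When $\log^*X$ is large compared with $\log^*d$, even error $2^{0.99\log^*X}\alpha$ requires $\tilde\Omega(m(\sqrt{d\log^*X}+\log^*X))$ samples. Their sample complexity is therefore optimal up to logarithmic factors in one dimension. In higher dimensions, for $X\ge2^{\mathrm{poly}(d)}$, it is optimal up to a further factor of $\sqrt{\log^*X}$.

## 1 Introduction

Many learning and estimation tasks ask for a solution that scores well on a dataset. When the records describe people, the chosen solution should reveal little about any one of them. Differential privacy makes this requirement precise.

**Definition 1 (Differential privacy [DMNS06]).** A randomized algorithm $\mathsf A$ on $\mathcal Z^n$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathsf A(S)\in E]\le e^\varepsilon\Pr[\mathsf A(S')\in E]+\delta$$
for every event $E$ and all datasets $S,S'$ that differ in one record.

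We ask how many records a private algorithm needs in order to maximize a quasi-concave score that can already be read off a small subsample. Such scores underlie recent private algorithms for center points and halfspaces.

### 1.1 Existing Results

Beimel, Nissim and Stemmer [BNS13] privately maximize a quasi-concave function of sensitivity 1 over $X$ ordered points with error $2^{O(\log^*X)}$. Cohen et al. [CLNSS23] showed that the optimal error of a generic optimizer is $\tilde\Theta(2^{\log^*X})$. The special case of finding an interior point is much easier, with sample complexity $\tilde\Theta(\log^*X)$ [BNSV15, CLNSS23]. In higher dimensions, [BMNS19, KMST20] optimize one coordinate at a time.

Nissim, Tsfadia and Yan [NTY25] avoid the exponential dependence for *$(\alpha,\beta,m)$-approximated* functions. For these, a random subsample of size $m$ determines all values within $\alpha$, except with probability $\beta$. Their optimizer follows the sample-and-aggregate method [NRS07]: it splits the data into blocks and takes interior points of the blocks' maximizers. For inverse-polynomially small $\beta$, it has
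$$\text{error } 2\alpha d\qquad\text{with}\qquad n=\tilde O\big(m\sqrt d\,\log^*X/\varepsilon\big).\tag{1}$$
Karni and Tsfadia [KT26] have since used the one-dimensional version to learn halfspaces from $\tilde O(d^{2.5}\log^*X)$ examples. The related task of privately evaluating black-box functions is studied in [LRSS25, AAS26].

Known lower bounds say little about (1).

- The bound of [CLNSS23] is the one that (1) bypasses.
- The $\Omega(d)$ bound for finding a point in a convex hull [BMNS19] concerns blocks that report a single point. Here every block knows the entire function within $\alpha$.
- Fingerprinting codes give $\sqrt d$-type bounds for solving $d$ problems at once [BUV14, BNS16]. Applied directly, they do not rule out an error $d$ times larger than the disagreement between blocks.

This leaves the following question.

> **Can approximated quasi-concave functions be privately optimized with substantially fewer samples, or substantially smaller error, than in (1)?**

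### 1.2 Our Results

We write the error as $K\alpha$, with $K\ge1$, and put
$$\bar m=\max\{1,\ m/\ln(1/\beta)\}.$$
Thus $\bar m=\tilde\Omega(m)$ when $\beta$ is inverse-polynomial. All lower bounds assume
$$\varepsilon\le1,\qquad \delta\le\frac1{1800\,n\sqrt d},\tag{2}$$
and success probability $9/10$. Each holds for a fixed function known to the algorithm. As in the formal theorems of [NTY25], approximation is a promise about the input dataset.

#### 1.2.1 Dependence on the Dimension

Our main result shows that the factor $m\sqrt d$ in (1) is necessary, even at the large error that (1) allows.

**Theorem 1 (Informal).** *Assume (2) and $K\le cd^{3/2}$, for a small absolute constant $c$. For some function with domain size $2^{\mathrm{poly}(d)}$, error $K\alpha$ requires*
$$n=\Omega\Big(\frac{\bar m}{\varepsilon}\cdot\min\Big\{\sqrt d,\ \frac{d^{3/2}}K\Big\}\Big).$$

The analysis of (1) adds up $d$ separate losses, and we force every algorithm to do the same. Our level sets are boxes in a hidden triangular basis. The records reveal this basis only to a limited precision, so a deviation from the center in one direction forces a deviation in the next. To stay inside the box, the output must encode the logarithms of the ratios between consecutive side lengths. Errors in these logarithms add up, and fingerprinting shows that they are large on average.

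For larger errors the tradeoff is tight.

**Theorem 2 (Informal).** *For $K\ge3d$, $\varepsilon\le1$ and sufficiently small inverse-polynomial $\beta$, error $K\alpha$ is achievable with*
$$n=\tilde O\Big(\frac m\varepsilon\Big(1+2^{O(\log^*X)}\frac{d^{3/2}}K\Big)\Big).$$

For $X=2^{\mathrm{poly}(d)}$, the factor $2^{O(\log^*X)}$ is $O(\log d)$. Small errors require more samples than (1) uses.

**Theorem 3 (Informal).** *Assume (2) and $K\le d-1$. For some function with domain size $2^{\mathrm{poly}(d)}$, error $K\alpha$ requires $n=\Omega(\bar md/(\varepsilon K))$.*

So error $O(\alpha)$ needs a number of blocks linear in $d$. At the sample size in (1), the error is $\tilde\Omega(\alpha\sqrt d)$.

#### 1.2.2 Dependence on the Domain Size

**Theorem 4 (Informal).** *Assume (2), fix $\eta\in(0,1)$, and let $L=\log^*X$ be sufficiently large. If $K\le2^{(1-\eta)L}$ and $\log^*d\le\eta L/2$, then for some function with domain size at most $X$, error $K\alpha$ requires*
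$$n=\Omega_\eta\Big(\frac{\bar m}\varepsilon\big(\sqrt{dL}+L\big)\Big).$$

Below this sample size, the exponential dependence on $\log^*X$ returns. The proof composes the fingerprinting codes of [Tar03] and [BNSV15]. It then applies the doubling map of [CLNSS23] to all records at once.

Consider the error $2\alpha d$ of (1), and let $X\ge2^{\mathrm{poly}(d)}$. Theorem 4 applies when $L\ge2\log_2(2d)$, and otherwise $L$ is only a logarithmic factor in Theorem 1. Hence the sample size in (1) can be improved by at most $\min\{\sqrt d,\sqrt L\}$ times logarithmic factors.

**Scope.** The hard functions are built for the purpose, and we claim no lower bound for center points or halfspaces. One may also require a function to be approximated on *every* dataset. Appendix A extends the lower bounds to such functions when $m\ge CK^2\ln(3/\beta)$, at the cost of a factor $O(K^2)$.

### 1.3 Open Questions

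On domains of size $2^{\mathrm{poly}(d)}$, our lower bound on the error drops from about $\alpha d$ to about $\alpha\sqrt d$ as $n$ passes $\bar m\sqrt d/\varepsilon$. We do not know whether the optimal error has such a jump. We also leave the factor $\sqrt{\log^*X}$ unresolved. Finally, our bounds weaken as $\beta$ decreases. If every subsample is a good approximation, do $\tilde O(m+\log^*X)$ samples suffice in one dimension?

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$. A random subset of a dataset is given by a uniformly random set of indices. For functions, $\|\cdot\|$ denotes the supremum norm. A function on $\mathbb R^d$ is *quasi-concave* if its superlevel sets are convex. Shifting the uniform distribution on $[N]$ by an integer $a$ changes it by at most $|a|/N$ in total variation.

### 2.2 Approximated Quasi-Concave Functions

The next two definitions follow [NTY25].

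**Definition 2 (Approximation).** Let $Q:\mathcal Z^*\times\mathbb R^d\to\mathbb R$. The pair $(S,Q)$ is *$(\alpha,\beta,m)$-approximated* if, for every $s$ with $m\le s\le|S|$, a random $s$-element subset $S'$ satisfies $\|Q(S,\cdot)-Q(S',\cdot)\|\le\alpha$ with probability at least $1-\beta$.

**Definition 3 (Objective).** We call $Q$ an *objective of size $X$* if the following hold.

1. $|\mathcal Z|\le X$.
2. $Q(S,\cdot)$ is quasi-concave for every $S$.
3. $Q$ has *proper finite domains*. That is, for every prefix $x_1,\dots,x_{k-1}$ there is a set of at most $X$ reals that contains, for every $S$, the $k$th coordinate of a maximizer of $Q(S,\cdot)$ among the points with that prefix.

**Definition 4 (Optimizer).** Fix $\alpha>0$, $\beta\in(0,1)$ and $n\ge m$. A *$K$-optimizer* for $Q$ is an algorithm on $\mathcal Z^n$ with the following guarantee. Whenever $(S,Q)$ is $(\alpha,\beta,m)$-approximated, with probability at least $9/10$ it outputs $x\in\mathbb R^d$ with $Q(S,x)\ge\max Q(S,\cdot)-K\alpha$.

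### 2.3 Differential Privacy

We use post-processing and three standard facts.

- For neighboring $S,S'$ and a function $\varphi$ with values in $[0,V]$, an $(\varepsilon,\delta)$-private $\mathsf A$ satisfies $\mathbb E\varphi(\mathsf A(S))\le e^\varepsilon\,\mathbb E\varphi(\mathsf A(S'))+\delta V$.
- An $(\varepsilon,\delta)$-private algorithm is $(r\varepsilon,re^{r\varepsilon}\delta)$-private with respect to changes of $r$ records.
- For $\varepsilon\le1$, the adaptive composition of $d$ algorithms, each $(c\varepsilon/\sqrt{d\ln(2/\delta)},\ \delta/(2d))$-private, is $(\varepsilon,\delta)$-private. Here $c>0$ is an absolute constant [DRV10].

### 2.4 Fingerprinting

Draw $p_1,\dots,p_D$ independently with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Then draw independent bits $z_{ij}\sim\mathrm{Bernoulli}(p_j)$ for $i\in[k]$ and $j\in[D]$. We call $z$ a *Tardos matrix* [Tar03]. Its distribution is invariant under complementing all bits.

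The next lemma is a form of the standard correlation argument [BUV14, DSSUV15].

**Lemma 1.** *Let $\mathsf M$ map $k\times D$ binary matrices to $[0,1]^D$ and be $(1,\delta)$-private with respect to rows. Let $a=\mathsf M(z)$ for a Tardos matrix $z$. Put $A=\mathbb E\sum_ja_j$, and let $g_j$ be the polynomial $g_j(p)=\mathbb E[a_j\mid p_j=p]$. Then both*
$$\sum_j\big(g_j(1)-g_j(0)\big)\qquad\text{and}\qquad A-\sum_jg_j(0)$$
*are at most $9k(\sqrt A+\delta D)$.*

*Proof.* Fix a measurable $\phi:[0,1]\to[0,1]$. Define
$$U_{ij}=\phi(p_j)\frac{z_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_i=\sum_ja_jU_{ij}.$$
Differentiating $g_j$ gives $p(1-p)g_j'(p)=\mathbb E[a_j\sum_i(z_{ij}-p)\mid p_j=p]$. Hence
$$\sum_i\mathbb EZ_i=\frac1\pi\sum_j\int_0^1\phi(p)g_j'(p)\,dp.$$

Let $a'$ be the output after row $i$ is redrawn with the same biases, and let $Z_i'=\sum_ja_j'U_{ij}$. Given the biases, the $U_{ij}$ are independent, centered, of variance at most 1, and independent of $a'$. Also, $a'$ has the same distribution as $a$. Therefore $\mathbb E(Z_i')^2\le A$.

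Condition on the biases and both matrices, and apply privacy to the function $a\mapsto(\sum_ja_jU_{ij})_+$. Averaging gives
$$\mathbb EZ_i\le e\,\mathbb E(Z_i')_++\delta\,\mathbb E\sum_j|U_{ij}|\le e\sqrt A+\delta D.$$
Since $\pi e<9$, we get $\sum_j\int\phi g_j'\le9k(\sqrt A+\delta D)$. The two claims follow by taking $\phi=1$ and $\phi(p)=\Pr[p_1>p]$. ∎

## 3 From Optimization to Aggregation

We first remove the parameters $\alpha,\beta,m$ and $\varepsilon$ from the problem.

**Definition 5 (Aggregation).** A *score family* is a finite set $\mathcal F$ of quasi-concave functions $\mathbb R^d\to\{0,-\frac13,-\frac23,\dots\}$, each of which attains $0$.

- A tuple $(f_1,\dots,f_t)\in\mathcal F^t$ is *coherent* if $\|f_i-f_{i'}\|\le1$ for all $i,i'$.
- A *$K$-aggregator* is an algorithm on $\mathcal F^t$ that, on every coherent tuple, outputs $x$ with $\max_if_i(x)\ge-K$ with probability at least $9/10$.
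- The family is *$(K,T)$-hard* if, for every integer $1\le t\le T$, no $K$-aggregator on $t$ records is $\big(1,\frac1{200t\sqrt d}\big)$-private.

The reduction uses the usual devices of duplication and dummy records.

**Lemma 2.** *Let $\mathcal F$ be $(K,T)$-hard. There is an objective of size $|\mathcal F|+1$ for which every $(\varepsilon,\delta)$-private $K$-optimizer satisfying (2) has*
$$n>\frac{\bar m}{2\varepsilon}\lfloor T\rfloor.$$

*Proof.* Let $\mathcal Z=\mathcal F\cup\{\bot\}$, and call the records in $\mathcal F$ *real*. Fix an order on $\mathcal F$, and let $f_S$ be the least real record of $S$. Set $Q(S,\cdot)=\alpha f_S$, or $Q(S,\cdot)=0$ if $S$ has no real record. Members of $\mathcal F$ attain their maxima on every nonempty set. Choosing one maximizer per member and prefix gives proper finite domains.

Given an optimizer, put $t=\lceil2\varepsilon n/\bar m\rceil$ and $r=\lfloor1/\varepsilon\rfloor$. On input $(f_1,\dots,f_t)$, list $r$ copies of each $f_i$, truncate the list or pad it with $\bot$ to length $n$, and run the optimizer.

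**Privacy.** One input record affects at most $r'=\min\{r,n\}$ entries. So the algorithm is $(1,er'\delta)$-private. Since $tr'\le3n$, assumption (2) gives $t\cdot er'\delta\le1/(200\sqrt d)$.

**Accuracy.** Suppose the tuple is coherent. Then every subset containing a real record approximates $Q(S,\cdot)$ within $\alpha$. There are $\min\{n,rt\}\ge n/\bar m$ real records. If $\bar m=1$, all records are real. Otherwise, a random subset of size at least $m$ misses them all with probability at most $e^{-m/\bar m}=\beta$. In both cases $(S,Q)$ is approximated, so the algorithm is a $K$-aggregator.

Hardness gives $t>T$, and hence $2\varepsilon n/\bar m>\lfloor T\rfloor$. ∎

## 4 Lower Bounds in Terms of the Dimension

Section 4.1 introduces a random basis. We use it to prove Theorem 1 in Section 4.2 and Theorem 3 in Section 4.3.

### 4.1 Additional Preliminaries: A Hidden Basis

Matrices in this section are indexed by $\{0,\dots,d\}$. A *hidden basis with parameter $B$* is a random lower triangular matrix $\Lambda$ with unit diagonal, whose entries $\Lambda_{kj}$ for $j<k$ are independent and uniform in $[B^k]$. Its rows define affine forms
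$$\lambda_k(x)=\sum_{j\le k}\Lambda_{kj}x_j,\qquad\text{where }x_0=1.$$
Thus $\lambda_0=1$, and $\lambda_1,\dots,\lambda_d$ have a unique common zero.

For $k\in[d]$ and a positive integer $\theta$, let $E_{k,\theta}=I+\theta e_ke_{k-1}^{\top}$. Passing from $\Lambda$ to $E_{k,\theta}\Lambda$ replaces $\lambda_k$ by $\lambda_k+\theta\lambda_{k-1}$ and keeps the other forms.

**Fact 1.** *The total variation distance between $\Lambda$ and $E_{k,\theta}\Lambda$ is at most $d\theta/B$.*

*Proof.* Condition on all rows other than $k$. Each of the $k$ random entries in row $k$ is uniform in $[B^k]$ and is shifted by at most $\theta B^{k-1}$. ∎

### 4.2 The Sample Size

We reduce from the following problem.

**Definition 6 (Location).** A *$(D,W)$-locator with error $\Delta$* receives $t$ records $y_1,\dots,y_t\in\{0,\dots,W\}^D$ and outputs $\hat y\in[0,W]^D$. Whenever the records are pairwise within $\ell_\infty$ distance 1, it satisfies $\|\hat y-y_1\|_1\le\Delta$ with probability at least $0.89$.

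**Lemma 3.** *If a $(1,\delta)$-private $(D,W)$-locator on $t$ records has error $DW/20$, then $54\,tW(D^{-1/2}+\delta)\ge1$.*

*Proof.* We pad with constant columns, as in [BUV14, PTU24]. Define $\mathsf M$ on $t\times D$ binary matrices $z$ as follows. Independently for each $j$, choose one of three options with equal probability:

1. Set $y_{ij}=0$ for all $i$.
2. Set $y_{ij}=W$ for all $i$.
3. Draw $o_j$ uniformly from $\{0,\dots,W-1\}$ and set $y_{ij}=o_j+z_{ij}$.

Run the locator. Output $a_j=\hat y_j/W$ for columns of the third kind, and $a_j=0$ for the others. This mechanism is $(1,\delta)$-private, and the records it builds are always pairwise within distance 1.

Let $z$ be a Tardos matrix. Let $\mu_j(v)$ be the expectation of $\hat y_j$ when column $j$ of $y$ is constantly $v$ and the other columns are generated as above. The first two options give
$$\frac13\sum_j\big(\mu_j(0)+W-\mu_j(W)\big)\le\mathbb E\|\hat y-y_1\|_1\le(0.05+0.11)DW.$$
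So $\sum_j(\mu_j(W)-\mu_j(0))\ge DW/2$. In the notation of Lemma 1,
$$g_j(1)-g_j(0)=\frac1{3W}\sum_{o=0}^{W-1}\frac{\mu_j(o+1)-\mu_j(o)}W=\frac{\mu_j(W)-\mu_j(0)}{3W^2}.$$
Since $A\le D$, Lemma 1 gives $D/(6W)\le9t(\sqrt D+\delta D)$. ∎

The next lemma is the main step. It turns $\ell_\infty$ closeness into coherence, and optimization error into $\ell_1$ error.

**Lemma 4.** *Let $d\ge2$, let $D=\lfloor d/2\rfloor$, and let $W$ be a positive integer. There is a score family $\mathcal F$ on $\mathbb R^d$ with $\log|\mathcal F|=O(d^4W)$ and the following property. Every $K$-aggregator on $t\le d$ records yields a $(D,W)$-locator on $t$ records with error $3K+7d$ and the same privacy parameters.*

*Proof.* Put $R=400d^32^d$. Assign to $y\in\{0,\dots,W\}^D$ the *profile* $s=(s_0,\dots,s_d)$ given by
$$s_k=\begin{cases}(W+2)k+y_j&\text{if }k=2j-1\text{ with }j\in[D],\\(W+2)k&\text{otherwise.}\end{cases}$$
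Its *gaps* $w_k=s_k-s_{k-1}$ lie in $[2,2W+2]$, and $w_{2j-1}=W+2+y_j$. Neither $s_0=0$ nor $s_d$ depends on $y$. If two records are within distance 1, so are their profiles and their gap vectors.

**The locator.** On input $y_1,\dots,y_t$, do the following.

1. Draw a hidden basis $\Lambda$ with parameter $B=R^{2W+2}$.
2. For each $i$, let $s$ be the profile of $y_i$. Draw an independent lower triangular matrix $M_i$ with unit diagonal, whose $(k,j)$ entries for $j<k$ are independent and uniform in $[R^{s_k-s_j}]$. Let $\tilde\lambda_0,\dots,\tilde\lambda_d$ be the forms given by the rows of $M_i\Lambda$. Define
$$N_i(x)=\max_{0\le k\le d}R^{-s_k}|\tilde\lambda_k(x)|,\qquad f_i(x)=-\tfrac13\big\lceil\log_RN_i(x)\big\rceil.$$
3. Run the aggregator on $(f_1,\dots,f_t)$ to obtain $x$.
4. Compute $\hat w_k=\log_R|\lambda_k(x)/\lambda_{k-1}(x)|$. Output $\hat y_j=\hat w_{2j-1}-(W+2)$, clipped to $[0,W]$. If some $\lambda_k(x)$ vanishes, output the zero vector instead.

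Each $N_i$ is convex with minimum 1. Hence the functions that Step 2 can produce form a score family $\mathcal F$. A member is specified by a profile and $O(d^2)$ integers of $O(d^2W)$ bits each, which gives the bound on $|\mathcal F|$.

**Privacy.** Given $\Lambda$, each $f_i$ depends only on $y_i$ and independent randomness. Step 4 is post-processing.

From now on, fix records that are pairwise within distance 1.

**Coherence.** Fix $i$, and let $s$ be the profile of $y_i$. The vector $(R^{-s_k}\tilde\lambda_k(x))_k$ is the image of $(R^{-s_k}\lambda_k(x))_k$ under a lower triangular matrix with unit diagonal and entries in $[0,1]$. This matrix has $\ell_\infty$ operator norm at most $d+1$. By forward substitution, its inverse has norm at most $2^d$. Both norms are at most $R$, so for all $x$,
$$\Big|\log_RN_i(x)-\max_k\big(\log_R|\lambda_k(x)|-s_k\big)\Big|\le1.\tag{3}$$
The profiles differ by at most 1, so $|\log_RN_i-\log_RN_{i'}|\le3$. Thus the tuple is coherent.

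With probability at least $9/10$, the output therefore has $\log_RN_i(x)\le3K$ for some $i$. By (3), this implies
$$\log_R|\lambda_d(x)|\le s_d+3K+1.\tag{4}$$

**Deviations propagate.** Fix $k\in[d]$, and let $\underline w_k\ge2$ be the least $k$th gap among the $t$ records. We claim that
$$\Pr\big[\,|\lambda_k(x)|<R^{\underline w_k-2}\,|\lambda_{k-1}(x)|\,\big]\le4d^2/R.\tag{5}$$
Take $\theta\in[R^{\underline w_k-1}]$, write $E=E_{k,\theta}$, and consider the substitution
$$(\Lambda,M_1,\dots,M_t)\longmapsto(E\Lambda,\ M_1E^{-1},\dots,M_tE^{-1}).$$
It preserves every product $M_i\Lambda$, and hence the input of the aggregator.

It also nearly preserves the distribution. Multiplying $M_i$ by $E^{-1}$ subtracts $\theta$ times column $k$ from column $k-1$. Condition on the columns other than $k-1$. For $k'\ge k$, the $(k',k-1)$ entry is uniform in $[R^{s_{k'}-s_{k-1}}]$ and is shifted by at most $\theta R^{s_{k'}-s_k}$. This is at most a $1/R$ fraction of its range. So each $M_i$ moves by at most $d/R$ in total variation, and by Fact 1 so does $\Lambda$. The matrices are independent, so their joint distribution moves by at most $(t+1)d/R\le2d^2/R$.

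It follows that, for every such $\theta$, the probability in (5) is at most
$$\Pr\big[\,|\lambda_k(x)+\theta\lambda_{k-1}(x)|<R^{\underline w_k-2}\,|\lambda_{k-1}(x)|\,\big]+2d^2/R.$$
For fixed $\Lambda$ and $x$, at most $2R^{\underline w_k-2}$ integers $\theta$ satisfy the displayed inequality. Averaging over $\theta$ bounds the first term by $2/R$, which proves (5).

**Accuracy.** We have $4d^3/R\le0.01$. So with probability at least $0.89$, inequality (4) holds and none of the events in (5) occurs. Assume this.

Since $\lambda_0=1$, induction shows that no $\lambda_k(x)$ vanishes. Let $w_k$ be the gaps of $y_1$, and put $\xi_k=\hat w_k-w_k$. Then $\xi_k\ge\underline w_k-2-w_k\ge-3$. The sum of the $\xi_k$ telescopes, so (4) gives $\sum_k\xi_k\le3K+1$. Therefore
$$\|\hat y-y_1\|_1\le\sum_k|\xi_k|\le\sum_k(\xi_k+6)\le3K+7d.\qquad∎$$

**Theorem 5 (Restatement of Theorem 1).** *There is an absolute constant $c>0$ such that, for all $d,m\ge1$, $K\ge1$, $\alpha>0$ and $\beta\in(0,1)$, some objective on $\mathbb R^d$ of size $2^{O(d^5)}$ has the following property. Every $(\varepsilon,\delta)$-private $K$-optimizer satisfying (2) has*
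$$n>\frac{\bar m}{2\varepsilon}\Big\lfloor c\cdot\min\big\{\sqrt d,\ d^{3/2}/K\big\}\Big\rfloor.$$

*Proof.* We may assume that the floor is positive, so $d\ge2$. Put
$$D=\lfloor d/2\rfloor,\qquad W=\lceil420(1+K/d)\rceil,\qquad T=\frac{\sqrt D}{100W}.$$
For small enough $c$ we have $T\ge c\min\{\sqrt d,d^{3/2}/K\}\ge1$. In particular, $W\le\sqrt d$. Since $D\ge d/3$, we also have $3K+7d\le DW/20$.

Suppose the family of Lemma 4 has a $(1,\frac1{200t\sqrt d})$-private $K$-aggregator on $t\le T$ records. Lemmas 3 and 4 then give
$$1\le\frac{54\,tW}{\sqrt D}+\frac{54\,W}{200\sqrt d}\le0.54+0.27,$$
a contradiction. So the family is $(K,T)$-hard, and Lemma 2 applies. ∎

### 4.3 The Error

Fingerprinting no longer helps once there are many more than $\sqrt d$ records. We instead distribute a chain of affine subspaces among the records, so that each subspace is known to just one of them.

**Theorem 6 (Restatement of Theorem 3).** *For all $d,m\ge1$, $K\ge1$, $\alpha>0$ and $\beta\in(0,1)$, some objective on $\mathbb R^d$ of size $2^{O(d^3\log2d)}$ has the following property. Every $(\varepsilon,\delta)$-private $K$-optimizer satisfying (2) has*
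$$n>\frac{\bar m}{2\varepsilon}\Big\lfloor\frac d{K+1}\Big\rfloor.$$

*Proof.* Let $b=100d$, and draw a hidden basis with parameter $B=db^2$. For $0\le k\le d$, define
$$V_k=\{x:\lambda_k(x)=\dots=\lambda_d(x)=0\}.$$
Then $\emptyset=V_0\subset V_1\subset\dots\subset V_d$, and $V_1$ is a point. For $t\le d$ and $i\in[t]$, let $I_i=\{k\in[d]:k\equiv i\pmod t\}$ and
$$f_i(x)=-\big|\{k\in I_i:x\notin V_k\}\big|.$$
These functions, over all choices of $\Lambda$, $t$ and $i$, form a score family of the stated size. The set $\{k\in[d]:x\notin V_k\}$ is an initial segment, so $(f_1,\dots,f_t)$ is coherent.

By Lemma 2, it suffices to rule out a $(1,\frac1{200t})$-private $K$-aggregator on $t\le d/(K+1)$ records. Outside $V_d$, every $f_i$ is at most $-\lfloor d/t\rfloor<-K$. So a successful output lies in $V_k\setminus V_{k-1}$ for some $k\in[d]$.

Fix $i$, and let $x'$ be the output when $f_i$ is replaced by a fixed member of the family. Let $k\in I_i$. Passing to $E_{k,\theta}\Lambda$ preserves $V_j$ for all $j\ne k$, and hence preserves this modified input. By Fact 1, for every $\theta\in[b]$,
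$$\Pr[x'\in V_k\setminus V_{k-1}]\le\Pr\big[\lambda_k(x')+\theta\lambda_{k-1}(x')=0\ \text{ and }\ \lambda_{k-1}(x')\ne0\big]+\frac1b.$$
At most one $\theta$ satisfies the event on the right. Averaging over $\theta$ bounds the left side by $2/b$.

For each $i$, condition on $\Lambda$ and apply privacy to the event $\bigcup_{k\in I_i}(V_k\setminus V_{k-1})$. Summing over $i$, the aggregator succeeds with probability at most $2ed/b+1/200<9/10$, a contradiction. ∎

## 5 Lower Bounds in Terms of the Domain Size

Section 5.2 proves a lower bound for finding $d$ interior points at once. Section 5.3 amplifies the error that this bound excludes.

### 5.1 Additional Preliminaries for Interior Points

Fix an integer $b\ge2$, and put $N_0=1$ and $N_{q+1}=b^{N_q+1}$. Identify $[N_{q+1}]$ with the strings of length $N_q+1$ over $b$ letters, in lexicographic order. For such a string $z$ and $y\in[N_q]$, let $\mathrm{lo}_z(y)$ and $\mathrm{hi}_z(y)$ be the first and last strings that share their first $y$ letters with $z$. Let $\mathrm{lcp}(x,z)$ be the length of the longest common prefix of $x$ and $z$.

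The following code is due to Bun et al. We include its short proof in our notation.

**Lemma 5 ([BNSV15, Appendix B]).** *For every $q\ge1$ there are jointly random codewords $v_1,\dots,v_q\in[N_q]$ and a tracing map $\mathrm{Tr}:[N_q]\to[q]\cup\{\bot\}$ with two properties.*

1. *Every $x$ between the least and the greatest codeword has $\mathrm{Tr}(x)\ne\bot$.*
2. *If $x$ is computed from $(v_i)_{i\ne u}$ and independent randomness, then $\Pr[\mathrm{Tr}(x)=u]\le1/b$.*

*Proof.* For $q=1$, draw $v_1$ uniformly and trace only $x=v_1$.

Given a code for $q$ users, draw an independent uniform $z\in[N_{q+1}]$. Set $v_i'=\mathrm{lo}_z(v_i)$ for $i\le q$, and $v_{q+1}'=z$. Trace $x$ to $q+1$ if $\mathrm{lcp}(x,z)>\max_iv_i$. Otherwise trace it to $\mathrm{Tr}(\mathrm{lcp}(x,z))$, where $\mathrm{Tr}(0)=\bot$.

A point between the new codewords has $\mathrm{lcp}(x,z)\ge\min_iv_i$, which gives the first property. The second holds for $u=q+1$ because the other codewords are independent of the letter of $z$ in position $\max_iv_i+1$. For $u\le q$ it follows by induction, since a procedure given $(v_i)_{i\ne u}$ can draw $z$ itself. ∎

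### 5.2 Simultaneous Interior Points

Consider $t\times d$ arrays whose entries $Y_{ij}$ are multisets of $h$ points of $[N]$. The rows are the records. An array is *interlaced* if, for all $i,i',j$ and $v$, the numbers of points at most $v$ in $Y_{ij}$ and in $Y_{i'j}$ differ by at most 1. For $h=1$, every array is interlaced.

**Definition 7 (Solver).** An *$(h,N,\zeta)$-solver* outputs $x\in[N]^d$. On every interlaced array, with probability at least $1-\zeta$, every $x_j$ lies between the least and the greatest point of $\bigcup_iY_{ij}$.

**Lemma 6.** *Let $\ell\ge1$ and $b\ge100\ell$. If a $(1,N_{2\ell},0.2)$-solver on $t$ records is $(1,\delta)$-private with $t\delta\le1/200$, then $t>\max\{\ell,\sqrt{d\ell}/40\}$.*

*Proof.* For each column $j$, draw an independent code $(v^j_1,\dots,v^j_{2\ell},\mathrm{Tr}_j)$ from Lemma 5.

Suppose first that $t\le\ell$. Give record $i$ the value $v_i^j$ in column $j$. For $u>t$, we have $\Pr[\mathrm{Tr}_1(x_1)=u]\le1/b$. For $u\le t$, replacing record $u$ by a fixed record bounds this probability by $e/b+\delta$. So the solver succeeds with probability at most $2e\ell/b+t\delta<0.8$, a contradiction.

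Hence $t>\ell$. Split the records into $\ell$ nonempty groups of sizes $k_G\le2t/\ell$, and draw an independent Tardos matrix for each group. A record $i$ in group $G\in[\ell]$ receives in column $j$ the value $v^j_{2G}$ if $z_{ij}=1$, and $v^j_{2G-1}$ otherwise. Let $A_u$ be the expected number of columns with $\mathrm{Tr}_j(x_j)=u$. Accuracy gives $\sum_uA_u\ge0.8d$.

Fix $u=2G$ and put $a_j=\mathbf 1[\mathrm{Tr}_j(x_j)=u]$. Treat the codes and the other groups as internal randomness. Then $a$ is a $(1,\delta)$-private function of the matrix of group $G$. If column $j$ of that matrix is zero, the codeword $v_u^j$ is unused, so $g_j(0)\le1/b$. Lemma 1 gives
$$A_u\le d/b+9k_G\big(\sqrt{A_u}+\delta d\big).$$
Since $9k_G\sqrt{A_u}\le(A_u+81k_G^2)/2$, it follows that
$$A_u\le2d/b+81k_G^2+18k_G\delta d.$$
Complementing the bits gives the same bound for $u=2G-1$. Summing over $u$,
$$0.8d\le0.04d+648\,t^2/\ell+0.18d.$$
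Therefore $t>\sqrt{d\ell}/40$. ∎

### 5.3 Amplifying the Error

The doubling step below is adapted from [CLNSS23]. We apply it to all records with the same random string, which keeps them interlaced.

**Lemma 7.** *A $(2h,N_{q+1},\zeta)$-solver yields an $(h,N_q,\zeta+d/b)$-solver with the same number of records and the same privacy parameters.*

*Proof.* For each column, draw an independent uniform $z\in[N_{q+1}]$. Replace every point $y$ in that column by the two points $\mathrm{lo}_z(y)$ and $\mathrm{hi}_z(y)$. Run the given solver, and output $\mathrm{lcp}(x_j,z)$ in each column, clipped to $[N_q]$. Rows are transformed separately, so privacy is preserved.

We check that the new array is interlaced. The map $\mathrm{lo}_z$ is nondecreasing and at most $z$, while $\mathrm{hi}_z$ is nonincreasing and at least $z$.

- For $v<z$, the new points at most $v$ are the $\mathrm{lo}_z(y)$ with $y$ in an initial segment of $[N_q]$.
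- For $v\ge z$, they are all $h$ points $\mathrm{lo}_z(y)$, together with the $\mathrm{hi}_z(y)$ with $y$ in a final segment.

The segment does not depend on the row. So in both cases the counts of two rows differ by at most 1.

Let $y_-$ and $y_+$ be the least and greatest original points in column $j$. All new points share their first $y_-$ letters with $z$, so a successful output has $\mathrm{lcp}(x_j,z)\ge y_-$. The new array is independent of letter $y_++1$ of $z$, so $\mathrm{lcp}(x_j,z)>y_+$ with probability at most $1/b$. A union bound over the columns completes the proof. ∎

**Theorem 7 (Restatement of Theorem 4).** *For all integers $d,m,\ell\ge1$ and all $K\ge1$, $\alpha>0$ and $\beta\in(0,1)$, there is an objective on $\mathbb R^d$ of size $X$, where*
$$\log^*X\le2\ell+\log_2K+\log^*(d\ell K)+O(1),$$
*with the following property. Every $(\varepsilon,\delta)$-private $K$-optimizer satisfying (2) has*
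$$n>\frac{\bar m}{2\varepsilon}\max\big\{\ell,\ \lfloor\sqrt{d\ell}/40\rfloor\big\}.$$

Theorem 4 follows by taking $\ell=\lfloor\eta L/5\rfloor$.

*Proof.* Put $r=\lfloor\log_2K\rfloor+2$ and $h=2^r$, so that $h/2>K$. Let $J=2\ell+r$ and $b=100d(\ell+r)$. To a row $(Y_1,\dots,Y_d)$ of $h$-point multisets in $[N_J]$, assign
$$f(x)=\min\Big\{0,\ \min_j\mathrm{dep}_{Y_j}(x_j)-\frac h2\Big\}.$$
Here $\mathrm{dep}_Y(v)$ is the smaller of the numbers of points of $Y$ that are at most $v$ and at least $v$. The superlevel sets of $f$ are products of intervals, and $f$ vanishes at the coordinatewise medians. So these functions form a score family $\mathcal F$.

Interlaced arrays give coherent tuples. Moreover, $f(x)\ge-K$ forces every $x_j$ into the range of $Y_j$. After its output is rounded down and clipped to $[N_J]^d$, a $K$-aggregator is therefore an $(h,N_J,0.1)$-solver.

Applying Lemma 7 a total of $r$ times gives a $(1,N_{2\ell},0.11)$-solver. By Lemma 6, $\mathcal F$ is $(K,\max\{\ell,\sqrt{d\ell}/40\})$-hard, and Lemma 2 gives the bound on $n$.

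It remains to bound the size. Since $hd\le N_J$, we have $|\mathcal F|+1\le N_J^{hd}+1\le N_{J+2}$. The numbers $a_q=4(N_q+1)\log_2b$ satisfy $a_{q+1}\le2^{a_q}$. Hence $\log^*N_{J+2}\le J+\log^*b+O(1)$, as required. ∎

## 6 A Matching Optimizer for Large Errors

We use the following form of the optimizer of [BNS13]. Their algorithm accesses the data only through the values of the function. Its promise on the maximum is met by shifting the function, which at most doubles the sensitivity.

**Theorem 8 ([BNS13]).** *Let $\varepsilon_0,\delta_0,\beta_0\in(0,1/2)$. There is an algorithm that receives a quasi-concave function on $X$ ordered points and, with probability at least $1-\beta_0$, maximizes it within $2^{O(\log^*X)}\log(1/(\beta_0\delta_0))/\varepsilon_0$. Its outputs on any two such functions at distance at most 1 satisfy the $(\varepsilon_0,\delta_0)$-privacy inequality.*

We apply it to a weighted average of the blocks' functions. The weighting and the preliminary test follow ideas of [DL09, TCKMS22, AL22].

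**Algorithm 1.**

1. Randomly partition $S$ into $t$ blocks $S_i$, each of size at least $m$, and let $F_i=Q(S_i,\cdot)$.
2. Let $\deg(i)$ be the number of $j\in[t]$ with $\|F_i-F_j\|\le2\alpha$. Put $\omega_i=\max\{0,\ 3\deg(i)/t-2\}$ and $\omega=\sum_i\omega_i$.
3. If $\omega=0$ or $\omega+\mathrm{Lap}(8/\varepsilon)<3t/4$, output the origin and stop.
4. For $k=1,\dots,d$:
   - For $v$ in the proper domain of the current prefix, let $\hat F_i(v)$ be the maximum of $F_i$ over points beginning with $(x_1,\dots,x_{k-1},v)$. Put $q=\sum_i\omega_i\hat F_i/\omega$.
   - Let $\bar q(v)=\min\{\max_{v'\le v}q(v'),\ \max_{v'\ge v}q(v')\}$, the least quasi-concave majorant of $q$.
   - Choose $x_k$ by applying Theorem 8 to $t\bar q/(72\alpha)$.
5. Output $x$.

**Theorem 9 (Restatement of Theorem 2).** *Let $K\ge3d$, $\varepsilon\le1$ and $\delta\in(0,1/2)$. There is*
$$t=\frac{\mathrm{polylog}(d/\delta)}\varepsilon\Big(1+2^{O(\log^*X)}\frac{d^{3/2}}K\Big)$$
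*such that, if $n\ge mt$ and $\beta\le1/(50t)$, Algorithm 1 is an $(\varepsilon,\delta)$-private $K$-optimizer for every objective of size $X$.*

*Proof.* Set the parameters of the $d$ calls so that they compose to $(\varepsilon/2,\delta)$ and all succeed with probability at least $0.98$. Each call then has error at most $\Gamma=2^{O(\log^*X)}\sqrt d\,\mathrm{polylog}(d/\delta)/\varepsilon$. Take
$$t=\big\lceil C\ln(2/\delta)/\varepsilon+216\,d\,\Gamma/K\big\rceil$$
for a large constant $C$.

**Privacy.** Fix the partition and two neighboring datasets. Only one block changes, and the weight of each other block changes by at most $3/t$. So $\omega$ has sensitivity at most 4, and the noisy test is $\varepsilon/2$-private. If $\omega<t/2$ on either dataset, each run stops in Step 3 except with probability $\delta$, and we are done.

Otherwise, consider the functions with positive weight in either run. Each is within $2\alpha$ of more than $2t/3-1$ of the $t-1$ unchanged functions. Any two of them therefore have a common neighbor and are within $4\alpha$ of each other.

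Let $F_*$ be one of them, and write
$$q-\hat F_*=\frac{\sum_i\omega_i(\hat F_i-\hat F_*)}{\omega}.$$
Between the two runs, the numerator changes by at most $20\alpha$ and the denominator by at most 4. The ratio is at most $4\alpha$ in absolute value. So $q$ changes by at most $36\alpha/(t/2)=72\alpha/t$, and the same holds for $\bar q$. Theorem 8 and composition give privacy.

**Accuracy.** With probability at least $0.98$, every $F_i$ is within $\alpha$ of $Q(S,\cdot)$. In that case $\omega=t$, and the test passes with probability at least $0.98$.

In each round, $q$ is then within $\alpha$ of the corresponding partial maximum of $Q(S,\cdot)$. That partial maximum is quasi-concave, so $\bar q$ is also within $\alpha$ of it. If the call succeeds, the round lowers the best attainable value by at most $2\alpha+72\alpha\Gamma/t$. The total loss is at most $2\alpha d+K\alpha/3\le K\alpha$. ∎

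## A Objectives That Are Approximated on Every Dataset

The objective of Lemma 2 need not be approximated on datasets other than those used in the reduction. The next theorem removes this restriction. It applies to each of the three hard families above, with $3K$ in place of $K$.

**Theorem 10.** *There is an absolute constant $C$ for which the following holds. Let $K\ge1$, let $\mathcal F$ be $(3K,T)$-hard, and suppose that*
$$\gamma:=CK^2\ln(3/\beta)/m\le1.$$
*Then some objective $Q$ of size $|\mathcal F|+1$ is $(\alpha,\beta,m)$-approximated on every dataset, and every $(\varepsilon,\delta)$-private $K$-optimizer for $Q$ satisfying (2) has $n>\lfloor T\rfloor/(2\varepsilon\gamma)$.*

*Proof.* Let $\mathcal Z=\mathcal F\cup\{\bot\}$ and $H=3K+1$. Call two real records *far* if their distance exceeds 1. For a dataset $S$, define:

- $\rho$, the fraction of its records that are real;
- $\kappa$, the probability that two independent uniform real records are far;
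- $f_S$, a real record that is far from the fewest real records, with ties broken by a fixed order.

The record $f_S$ is far from at most a $\kappa$ fraction of the real records. Write $[u]_0^1$ for $u$ clipped to $[0,1]$, and set
$$\psi=\Big[\frac{2\rho}\gamma-1\Big]_0^1\cdot\big[1-10\kappa\big]_0^1,\qquad Q(S,\cdot)=\frac\alpha3\,\psi\cdot\max\{f_S,-H\}.$$
If there is no real record, set $\psi=0$ and $Q(S,\cdot)=0$. As in Lemma 2, $Q$ is an objective of size $|\mathcal F|+1$.

**Approximation.** Let $S'$ be a random subset of size at least $m$, and mark its quantities with primes. By the Chernoff bound for sampling without replacement, except with probability $\beta/3$,
$$|\rho'-\rho|\le\max\{\rho,\gamma\}/(8H).$$
Assume this. If $\rho\ge2\gamma$, the first factors of $\psi$ and $\psi'$ both equal 1. Otherwise they differ by at most $1/(2H)$. If $\rho\le\gamma/4$, both vanish and we are done.

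If $\rho>\gamma/4$, then $S'$ contains $u\ge\gamma m/8$ real records. Given $u$, these form a uniform $u$-element subset of the real records of $S$. The mean of $\kappa'$ is within $1/u$ of $\kappa$, and exchanging one element changes $\kappa'$ by at most $2/u$. For large $C$, the bounded-differences inequality for random subsets gives two conclusions, each failing with probability at most $\beta/3$:

- $|\kappa'-\kappa|\le1/(20H)$;
- $f_S$ is far from at most a $\kappa+0.1$ fraction of the real records of $S'$.

The first gives $|\psi-\psi'|\le1/H$. If $\psi$ and $\psi'$ are both positive, then $\kappa,\kappa'<0.1$. By the second, some real record of $S'$ is then far from neither $f_S$ nor $f_{S'}$, so $\|f_S-f_{S'}\|\le2$. In all cases,
$$\|Q(S,\cdot)-Q(S',\cdot)\|\le\frac\alpha3\big(H|\psi-\psi'|+2\big)\le\alpha.$$

**Lower bound.** Repeat the reduction of Lemma 2 with $1/\gamma$ in place of $\bar m$. A coherent tuple gives a dataset with $\rho\ge\gamma$ and $\kappa=0$, so $\psi=1$. Since $H>3K$, error at most $K\alpha$ implies $f_S(x)\ge-3K$. We obtain a private $3K$-aggregator on $\lceil2\varepsilon\gamma n\rceil$ records, and hardness gives the bound. ∎
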